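# Sum-of-Squares and Low-Degree Lower Bounds for the Attribute-Efficient Learning of Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision lists of length $k$ over $n$ variables can be learned with $O(k\log n)$ mistakes by exhaustive search, but no efficient algorithm is known that achieves even $\mathrm{poly}(k)\log n$. We show that three general families of methods face an obstacle that persists almost up to the cost of exhaustive search. For every $\varepsilon>0$, all large $k$ and infinitely many $n$, there is a set of $k^{\Omega(\log k/\log\log k)}\log n$ examples on which sum-of-squares proofs of degree $k^{1-\varepsilon}$ cannot refute, for any labelling, the existence of a consistent list. Corresponding bounds hold for low-degree tests and for statistical queries. Here $n$ is very large relative to $k$. A second choice of parameters exceeds any given polynomial in $k$ and $\log n$, at a smaller but superpolylogarithmic degree. All of these results are unconditional. For unrestricted polynomial time learners we obtain only a conditional result, under a new and nonstandard hardness assumption.

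**Keywords:** computational learning, attribute-efficient learning, decision lists, sum-of-squares, small-bias codes

## 1. Introduction

Knowledge is often written down as an ordered list of rules, in which the first applicable rule decides. Such a list is short and easy to evaluate. It appears much harder to learn when the few attributes that it mentions are hidden among a great many others.

A learning algorithm is *attribute-efficient* if it runs in polynomial time and makes a number of mistakes that is polynomial in the number $k$ of relevant variables and logarithmic in the total number $n$. Littlestone (1988) gave such algorithms for disjunctions and for threshold functions with small weights. Valiant (1999) showed that the property survives a flat form of composition, the projective disjunction, in which rules that apply together must agree. For the decision lists of Rivest (1987), where rules conflict and their order matters, he noted a bound of $2^{O(k)}\log n$. He suggested that something fundamental might prevent a polynomial bound. The question goes back to Blum (1992) and to Blum, Hellerstein and Littlestone (1995).

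Klivans and Servedio (2006) obtained $2^{\tilde O(k^{1/3})}\log n$ mistakes in time $n^{\tilde O(k^{1/3})}$. The published negative results known to us are of three kinds. Beigel (1994) and Servedio, Tan and Thaler (2012) limit what can be achieved by polynomial threshold representations. Hancock, Jiang, Li and Tromp (1996) show that short consistent lists are hard to find. Servedio (2000) proves cryptographic hardness of attribute-efficient learning for specially constructed classes. Feldman (2014) asked whether an obstacle can be established for statistical query algorithms, for sparse halfspaces or for decision lists.

Our main purpose is to exhibit an obstacle that applies to the sum-of-squares hierarchy, to low-degree tests and to statistical queries. Each of these has a parameter $D$ that corresponds to running time about $n^D$, while exhaustive search takes time about $n^k$. We show that even at $D=k^{1-\varepsilon}$ they suffer a gap of $k^{\Omega(\log k/\log\log k)}$, in the number of examples or in the tolerance of the queries. The exact statements are Theorem 5.1 and Corollaries 5.1 and 5.2. It also follows that no polynomial size recoding of the variables turns all short lists into small projective disjunctions.

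The source of these results is a simulation, Theorem 4.1. We construct a linear code whose message is much longer than $\log n$ bits and whose bias is superpolynomially small in $k$. Each codeword is nevertheless computed, up to a small error, by a list of length $k$. A single rule holds only a small part of the message. It obtains the rest of what it needs from the fact that the rules before it did not fire.

Our second purpose is to see what the simulation says about arbitrary algorithms. Here we fall short of a proof from a standard assumption. Section 6 shows that an attribute-efficient learner would solve a structured version of learning with rounding much faster than exhaustive search. The hardness of that problem is a new hypothesis.

Several ingredients are borrowed. The distribution of shares resembles replicated secret sharing (Ito, Saito, & Nishizeki, 1987). Small-bias codes are due to Naor and Naor (1993), and our bias estimate is a variant of the argument of Schwartz (1980). The pseudo-expectation is that of Grigoriev (2001) and Schoenebeck (2008), with a different notion of width. The passage from learning to refutation follows Daniely, Linial and Shalev-Shwartz (2014).

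## 2. Concept classes and certificates

Logarithms are to base 2 unless indicated. A *decision list* of length $k$ over $\{0,1\}^n$ is a sequence of $k$ rules, each consisting of a literal and a label, followed by a default label. A rule *fires* if its literal is true, and the list outputs the label of the first rule that fires. Our lists use only unnegated variables, and rule $j$ has label $j \bmod 2$. They can be padded with rules that never fire.

There are at most $2(4n)^k$ lists of length $k$. Hence on $m\gg k\log n$ examples almost no labelling is consistent with one. A deterministic online learner with mistake bound $M<m/4$ certifies this for almost every labelling, whatever hypotheses it uses. One runs it through the examples and observes more than $M$ mistakes. An attribute-efficient learner therefore gives efficient refutations from $\mathrm{poly}(k)\log n$ examples.

We ask whether sum-of-squares proofs can give such refutations. Given examples $x^1,\dots,x^m$ and labels $y_1,\dots,y_m$, we use Boolean unknowns $X_{jv}$, saying that rule $j$ tests variable $v$, and $R_{ij}$, saying that example $i$ reaches rule $j$. Write $A_{ij}=\sum_v x^i_vX_{jv}$. The *consistency system* consists of the equations $X_{jv}^2=X_{jv}$ and $R_{ij}^2=R_{ij}$, together with

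$$\sum_v X_{jv}=1,\qquad R_{i1}=1,\qquad R_{i,j+1}=R_{ij}(1-A_{ij}),\qquad R_{i,k+1}=0, \tag{1}$$

$$R_{ij}A_{ij}=0\quad\text{whenever } j\not\equiv y_i \pmod 2. \tag{2}$$

A *pseudo-expectation of degree $D$* for this system is a linear functional $\tilde E$ on polynomials of degree at most $D$ such that:

- $\tilde E[1]=1$;
- $\tilde E[f^2]\ge 0$ whenever $\deg f\le D/2$;
- $\tilde E[qf]=0$ whenever $q=0$ is one of the equations and $\deg(qf)\le D$.

If one exists then the system has no sum-of-squares refutation of degree $D$. We say that the examples are *pseudo-shattered at degree $D$* if one exists for every labelling.

Finally, a *projective disjunction* (Valiant, 1999) is a function $c=\rho_1c_1\vee\dots\vee\rho_sc_s$ with the property that $c=c_i$ wherever $\rho_i=1$. The $\rho_i$ are called its *projections*.

## 3. A code with small bias

Fix $0<\eta\le 1/4$, a prime $p$, a power $Q$ of $p$, and positive integers $a,b,r$. Put

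$$t=1+\lceil p(a+1)\ln Q\rceil,\qquad T=t^a,\qquad d=\lfloor Q^{1-2\eta}\rfloor,$$

$$\tau=Q^{-\eta ar},\qquad V=b\,d^T\log_pQ .$$

We call the parameters *admissible* if $T^4\le Q^{\eta}$, $r\le T$, and $Q$ exceeds a constant depending only on $\eta$. We assume this throughout. The choice of $t$ ensures that

$$(1-1/p)^{t-1}\le Q^{-(a+1)}. \tag{3}$$

Consider the complete $t$-ary tree of depth $a$. Its nodes at level $i$ are the sequences in $[t]^i$, where $[t]=\{1,\dots,t\}$, and it has $T$ leaves. The *ancestors* of a leaf $\ell$ are its $a$ nonempty prefixes, including $\ell$ itself.

A *cut* consists of a level $i\in[a]$ together with a choice of one child for each node at level $i-1$. The cut *selects* those children, and it *hides* the leaves that have a selected ancestor.

**Lemma 3.1.** *There is a family $\mathcal C$ of at most $T^3$ cuts such that every set of at most $a$ leaves is entirely hidden by some member of $\mathcal C$.*

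**Proof:** Sort such a set lexicographically. The first position at which any two of its members differ is also the first position at which some adjacent pair differ. There are at most $a-1$ adjacent pairs, so some level $i$ is not the first differing position of any pair. Members that agree in their first $i-1$ digits then agree in the $i$th. A uniformly random cut at level $i$ therefore hides the whole set with probability at least $t^{-a}=1/T$.

Choose $T^2$ random cuts at each level. A given set is hidden by none of them with probability at most $e^{-T}$. There are at most $T^a$ nonempty sets to consider, and $T^a\le e^{(\ln T)^2}<e^T$ since $a\le\ln T$. The number of cuts is at most $aT^2\le T^3$. □

Fix such a family. Let $F$ be the field with $Q$ elements, and take an indeterminate $Y_\ell$ for each leaf $\ell$. A *message* $\sigma$ is a $b$-tuple of polynomials over $F$ of degree less than $d$ in each $Y_\ell$. The messages form a vector space of dimension $V$ over $\mathbb F_p$.

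A *slice* is a pair $(\ell,\xi)$ with $\xi\in F$. The *restriction* of $\sigma$ to this slice is obtained by substituting $\xi$ for $Y_\ell$. The restrictions to a given slice form a space of dimension $V/d$.

A *block* consists of the following independent, uniformly random data:

- an element $\alpha_\ell\in F$ for each leaf $\ell$;
- for each $\gamma\in\mathcal C$, an $\mathbb F_p$-linear map $\mu_\gamma$ to $\mathbb F_p$, defined on those messages that involve only the indeterminates of leaves hidden by $\gamma$;
- an element $\beta_u\in\mathbb F_p$ for each node $u$ other than the root.

Let $\sigma_\gamma$ be the result of substituting $\alpha_\ell$ for $Y_\ell$ at every leaf *not* hidden by $\gamma$. The *share* of $\gamma$ is $s_\gamma=\mu_\gamma(\sigma_\gamma)$. We shall repeatedly use the following observation.

> (∗) If $\gamma$ does not hide $\ell$, then $s_\gamma$ is determined by the block and the restriction of $\sigma$ to the slice $(\ell,\alpha_\ell)$.

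An *instance* $z$ consists of $r$ independent blocks. We define $\Lambda_z(\sigma)\in\mathbb F_p$ to be the sum of all the shares in all the blocks. This is a linear function of $\sigma$. The elements $\beta_u$ will be used only in the next section.

**Theorem 3.1.** *Let $\sigma\neq0$. With probability at least $1-\tau$ over the elements $\alpha_\ell$ of the $r$ blocks, the conditional distribution of $\Lambda_z(\sigma)$ is uniform. In particular, if $p=2$ then*

$$0\le E_z\,(-1)^{\Lambda_z(\sigma)}\le\tau .$$

**Proof:** If some $\sigma_\gamma$ in some block is nonzero, then its share is uniform and independent of the other shares. Otherwise $\Lambda_z(\sigma)=0$. It therefore suffices to show that, in a single block, all the $\sigma_\gamma$ vanish with probability at most $Q^{-\eta a}$.

Reveal the $\alpha_\ell$ one at a time. For each $\gamma$ keep a copy of $\sigma$, and substitute each revealed value into it unless $\gamma$ hides that leaf. Call $\ell$ *critical* if revealing $\alpha_\ell$ turns some nonzero copy into zero. A nonzero copy is turned into zero by fewer than $d$ values. Hence, whatever has happened before, $\ell$ is critical with probability at most $T^3d/Q$.

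Suppose that all the $\sigma_\gamma$ vanish. Then each cut in $\mathcal C$ fails to hide some critical leaf. By Lemma 3.1 there are at least $a+1$ critical leaves. The probability of this is at most

$$T^{a+1}(T^3d/Q)^{a+1}\le Q^{-\eta(a+1)} . \qquad\square$$

## 4. A simulation by decision lists

Put

$$k_0=2\,T^rQ^{2r-1},\qquad w=\lceil 2rV(\log p)/d\rceil,\qquad n=2^{8w}.$$

Since $w\ge 4r\log Q$, we have $k_0<2^w$. Note that a message is longer than $\log n$ bits by a factor of about $d/(16r)$.

**Theorem 4.1.** *Let $g:\mathbb F_p\to\{0,1\}$ be any function.*

*(i) There is a map $z\mapsto x(z)\in\{0,1\}^n$, and for each message $\sigma$ a list $L_\sigma$ of length $k_0$, such that*

$$\Pr_z\,[\,L_\sigma(x(z))\ne g(\Lambda_z(\sigma))\,]\le\tau .$$

*(ii) Let $z_1,\dots,z_m$ be independent instances, where $m\le V/\tau$. With probability at least $1-2^{-4w}$ there are examples $x^1,\dots,x^m\in\{0,1\}^n$, depending only on the instances, with the following property. For each message $\sigma$ and labelling $y\in\{0,1\}^m$ there is a list $L_{\sigma,y}$ of length $k_0$ in which some rule fires on every $x^i$, and which outputs $y_i$ on $x^i$ whenever $g(\Lambda_{z_i}(\sigma))=y_i$.*

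**Proof:** In a block, define the *hint* at a node $u$ to be

$$h_u=\beta_u+\sum_{\gamma\text{ selects }u}s_\gamma .$$

For each fixed $\sigma$ the hints are independent and uniform, because the $\beta_u$ are. Call a leaf $\ell$ *open* if $h_u\neq0$ for every left sibling $u$ of an ancestor of $\ell$. These are the nodes $(\ell_1,\dots,\ell_{i-1},s)$ with $s<\ell_i$. The leaf $(1,\dots,1)$ is always open. We need two facts.

First, whether $\ell$ is open is determined by the block and the restriction of $\sigma$ to $(\ell,\alpha_\ell)$. A cut that selects a sibling of an ancestor of $\ell$ does not select that ancestor. It therefore does not hide $\ell$, and (∗) applies.

Second, let $\ell$ be the lexicographically last open leaf. If $\ell_i<t$ then the hint at its ancestor $u=(\ell_1,\dots,\ell_i)$ is zero. Otherwise the later leaf $(\ell_1,\dots,\ell_{i-1},\ell_i+1,1,\dots,1)$ would be open. Hence

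$$\sum_{\gamma\text{ selects }u}s_\gamma=-\beta_u. \tag{4}$$

*Routes and keys.* A *route* $\lambda$ consists of one leaf for each of the $r$ blocks. It is *open* if all of these leaves are. We order routes lexicographically, so the last open route consists of the last open leaf of each block. A route is *short* if fewer than $r$ of its $ar$ digits equal $t$, and *long* otherwise. A long route requires at least $(t-1)r$ distinct hints to be nonzero. By (3), for every fixed $\sigma$,

$$\Pr_z[\text{a given long route is open}]\le Q^{-(a+1)r}. \tag{5}$$

A route *consults* its own leaf in each block. In addition, for each digit $\ell_i=t$ of one of its leaves, a short route consults the leaf $(\ell_1,\dots,\ell_{i-1},1,\dots,1)$ of the same block. No cut that selects $(\ell_1,\dots,\ell_i)$ hides this additional leaf. Every route consults at most $2r-1$ leaves.

A *slot* is a route together with a field element for each leaf that it consults. There are at most $k_0/2$ slots. An instance *matches* a slot if these field elements equal its own values $\alpha_\ell$ in the corresponding blocks. For each route, an instance matches exactly one slot.

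A slot specifies at most $2r-1$ slices. The *key* of $\sigma$ at the slot is the tuple of restrictions of $\sigma$ to these slices. Each slot has at most $2^w$ possible keys.

If $z$ matches a slot then, by the first fact, $z$ and the key determine whether the route is open. For a short route they also determine an *estimate* of $\Lambda_z(\sigma)$. In each block, with $\ell$ the leaf of the route, add up:

- the shares of the cuts that do not hide $\ell$;
- for each ancestor $u$ of $\ell$ that ends in the digit $t$, the shares of the cuts that select $u$, which are available by (∗) from the additional leaf;
- for each other ancestor $u$, the value $-\beta_u$.

The estimate is the sum of these quantities over the blocks. A cut hides $\ell$ exactly when it selects an ancestor of $\ell$, and it selects at most one. By (4), if the last open route is short then its estimate equals $\Lambda_z(\sigma)$.

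*Part (i).* Introduce a variable for each slot with a short route, each key at that slot and each label. Its value on $z$ is 1 if $z$ matches the slot, the route is open according to the key, and $g$ of the estimate equals the label. Pad with variables that are always 0 to make $n$ in all.

The list $L_\sigma$ goes through these slots in *decreasing* order of their routes. For each slot it has two rules, with labels 1 and 0. Each tests the variable for that slot, the key of $\sigma$ and its own label. If the last open route is short, the first rule to fire belongs to that route and has label $g(\Lambda_z(\sigma))$. By (5), some long route is open with probability at most $T^rQ^{-(a+1)r}\le\tau$.

*Part (ii).* For each slot with a long route and each key, let $O$ be the set of indices $i$ such that $z_i$ matches the slot and the route is open according to that key. Applying (5) to any message with that key gives

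$$E|O|\le (V/\tau)\,Q^{-(a+1)r}\le V/Q\le w .$$

By the Chernoff bound, $|O|\ge6w$ has probability at most $2^{-6w}$. There are fewer than $2^{2w}$ pairs of slots and keys. So with probability at least $1-2^{-4w}$, all the sets $O$ have fewer than $6w$ elements.

In that event keep the variables of part (i) for the short routes. Add one variable for each slot with a long route, each key, each label and each subset of $O$. This variable is 1 on exactly the examples indexed by that subset. The total number of variables is at most $k_0\,2^w\,2^{6w}<n$, and we pad as before.

The list $L_{\sigma,y}$ goes through all the slots in decreasing order of their routes. Short routes are treated as in part (i). At a slot with a long route it takes the set $O$ for the key of $\sigma$. Its two rules, with labels 1 and 0, test the variables for $\{i\in O:y_i=1\}$ and $\{i\in O:y_i=0\}$ respectively.

On $x^i$, no rule belonging to a route that is not open fires, and some rule of the last open route does. If that route is long the output is $y_i$. If it is short the output is $g(\Lambda_{z_i}(\sigma))$. □

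We record two properties of the construction. For fixed $y$, the variable tested by any one rule of $L_{\sigma,y}$ is determined by the restrictions of $\sigma$ to at most $2r-1\le rT$ slices. Also, the set of *all* the rules that fire on $x^i$ is determined by its restrictions to at most $rT$ slices. These are the slices $(\ell,\alpha_\ell)$ in the blocks of $z_i$, since only slots matched by $z_i$ can fire.

## 5. Lower bounds

In this section $p=2$, $g$ is the identity, and

$$D=\lfloor Q^{1-3\eta}/40\rfloor,\qquad G=1/(5\tau).$$

Correlations between lists refer to their $\pm1$ valued versions.

**Theorem 5.1.** *For admissible parameters and every $k\ge k_0$, the following hold for decision lists of length $k$ over $n$ variables.*

*(i) There is a sequence of at least $G\log n$ examples that is pseudo-shattered at degree $D$.*

*(ii) On the same examples there is a distribution over labellings, each consistent with some list, under which any $D\log n$ of the labels are independent and uniform.*

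*(iii) There is a distribution on $\{0,1\}^n$, and a family of at least $n^D$ lists, whose pairwise correlations under that distribution are at most $1/G$ in absolute value.*

**Proof:** Put $P=\lfloor V/(2T^2)\rfloor$ and $H=\lfloor d/(30T^2)\rfloor$. Here $\log n=16rV/d$. Admissibility gives

$$P\ge \frac{2V}{5T^2},\qquad (D+2)rT\le H,\qquad D\log n\le P,\qquad \log(1/\tau)\le T^2 . \tag{6}$$

The second inequality uses $30(D+3)T^4\le d$, and the third follows from the first two. The last uses $a\log Q\le t\le T$ and $r\le T$.

For (iii), take the distribution of $x(z)$ and the $2^V\ge n^D$ lists $L_\sigma$. By linearity and Theorem 3.1, the functions $(-1)^{\Lambda_z(\sigma)}$ have pairwise correlations between $0$ and $\tau$. Replacing two of them by their lists changes their correlation by at most $4\tau$.

*Choosing the examples.* Say that a function of $\sigma$ has *width* at most $h$ if it is determined by the restrictions of $\sigma$ to some $h$ slices. Width is subadditive under sums and products. If a real function has width at most $h$, so has every linear functional in its Fourier expansion. Each $\Lambda_z$ has width at most $rT$, by (∗) and because no cut hides every leaf.

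There are $TQ\le2^{V/d}$ slices. The number of linear functionals of width at most $H$ is therefore at most

$$(TQ)^H\,2^{HV/d}\le2^{2HV/d}\le2^{P/6}.$$

Draw $m=\lfloor P/(18\tau)\rfloor$ independent instances. For $I\subseteq[m]$ write $\Lambda_I=\sum_{i\in I}\Lambda_{z_i}$. For any linear functional $\phi$, Fourier inversion and Theorem 3.1 give

$$\Pr[\Lambda_I=\phi]=2^{-V}\sum_\sigma(-1)^{\phi(\sigma)}\Big(E_z(-1)^{\Lambda_z(\sigma)}\Big)^{|I|}\le2^{-V}+\tau^{|I|}.$$

For $P/3<s\le P$ the number of sets of size $s$ is at most $(9m/P)^s\le(2\tau)^{-s}$. Also $\tau^{-P}\le2^{V/2}$ by (6). Hence the probability that some set with size in this range has $\Lambda_I$ of width at most $H$ is at most

$$2^{P/6}\,P\,\big(2^{-V/2}+2^{-P/3}\big)<1/2 .$$

Call $I$ *small* if $|I|\le P/3$. We can thus fix instances for which the conclusion of Theorem 4.1(ii) holds, and for which

$$|I|\le P\ \text{ and }\ \Lambda_I\text{ has width at most }H\quad\Longrightarrow\quad I\text{ is small.} \tag{7}$$

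Consider the sets $I$ with $|I|\le P$ and $\Lambda_I=0$. By (7) they are all small, and hence they are closed under symmetric difference. Each index in their union lies in exactly half of them, so the union has at most $2P/3$ elements. Delete these examples. For sets of the remaining indices (7) still holds, and in addition

$$\Lambda_I\ne0\quad\text{whenever }0<|I|\le P. \tag{8}$$

The number of remaining examples is at least $P/(20\tau)$. This exceeds $G\log n$, since $P\ge D\log n$ and $D>4$.

For (ii), choose $\sigma$ uniformly and let $y_i=\Lambda_{z_i}(\sigma)$. This labelling is consistent with $L_{\sigma,y}$. By (8), any $P$ of the remaining labels are independent and uniform.

*The pseudo-expectation.* For (i), fix any labelling $y$ and extend it arbitrarily to the deleted examples. Write $\chi_\phi(\sigma)=(-1)^{\phi(\sigma)}$ and $y_I=\sum_{i\in I}y_i$. Define

$$\tilde E[\chi_\phi]=\begin{cases}(-1)^{y_I}&\text{if }\phi=\Lambda_I\text{ for a small set }I,\\0&\text{otherwise,}\end{cases}$$

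and extend linearly to all real functions of $\sigma$. By (8) the small set is unique when it exists, and $\tilde E[1]=1$.

For functionals of width at most $H/2$, write $\phi\sim\psi$ if $\phi+\psi=\Lambda_I$ for a small $I$. This is an equivalence relation. To check transitivity, suppose that $\phi+\psi=\Lambda_I$ and $\psi+\theta=\Lambda_J$ with $I,J$ small. Then $\Lambda_{I\triangle J}=\phi+\theta$ has width at most $H$ and $|I\triangle J|\le P$, so $I\triangle J$ is small by (7).

Choose a representative of each class. For each $\phi$ let $I(\phi)$ be the small set that relates it to its representative. If $\phi\sim\psi$ then, by (8), the small set relating them is $I(\phi)\triangle I(\psi)$. Hence for any $f=\sum_\phi f_\phi\chi_\phi$ in which every $\phi$ has width at most $H/2$,

$$\tilde E[f^2]=\sum_{\text{classes }K}\Big(\sum_{\phi\in K}(-1)^{y_{I(\phi)}}f_\phi\Big)^2\ge0. \tag{9}$$

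Next let $\phi$ have width at most $H-rT$, so that both $\phi$ and $\phi+\Lambda_{z_i}$ have width at most $H$. If either of them equals $\Lambda_I$ with $I$ small, the other equals $\Lambda_{I\triangle\{i\}}$, and $I\triangle\{i\}$ is small by (7). It follows that $\tilde E[\chi_{\phi+\Lambda_{z_i}}]=(-1)^{y_i}\tilde E[\chi_\phi]$. Let $B_i(\sigma)$ be the indicator of the event $\Lambda_{z_i}(\sigma)\ne y_i$. We have shown that

$$\tilde E[B_if]=0\quad\text{for every }f\text{ of width at most }H-rT. \tag{10}$$

Now substitute, for each unknown $X_{jv}$ and $R_{ij}$, its value for the list $L_{\sigma,y}$ padded to length $k$. By the remark after Theorem 4.1, each unknown becomes a function of $\sigma$ of width at most $rT$. This substitution makes $\tilde E$ a functional on polynomials.

A monomial of degree at most $D/2$ has width at most $H/2$, so (9) gives positivity. The Boolean equations and the equations (1) hold for every $\sigma$, so $\tilde E$ annihilates their multiples.

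It remains to treat (2). The function $q=R_{ij}A_{ij}$ has width at most $rT$, since it is determined by the set of rules that fire on $x^i$. When $j\not\equiv y_i$ it is nonzero only if the list misclassifies $x^i$, which requires $B_i=1$. So $q=B_iq$. For any monomial $f$ of degree at most $D$, the product $qf$ has width at most $(D+1)rT\le H-rT$. Hence $\tilde E[qf]=0$ by (10). □

Part (ii) says that no polynomial of degree at most $D\log n$ in the labels, however it depends on the examples, has a different expectation on these consistent labellings than on uniformly random ones. In the low-degree method, polynomial time is usually associated with logarithmic degree (Kunisky, Wein, & Bandeira, 2019).

Part (iii) gives a bound for statistical queries (Kearns, 1998) by the argument of Blum et al. (1994). Suppose that a function with values in $[-1,1]$ has correlation exceeding $\sqrt{2/G}$ in absolute value with $J\ge1$ of the lists. Adding these lists with suitable signs and applying the Cauchy–Schwarz inequality gives $2J^2/G<J+J^2/G$, and therefore

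$$J<G. \tag{11}$$

If queries of tolerance $\sqrt{2/G}$ are answered as though the labels were fair coins, each answer is thus invalid for fewer than $G$ of the lists. The same count applies to the final hypothesis. A deterministic learner needs at least $n^D/G-1$ such queries to guarantee correlation above $\sqrt{2/G}$, even if it knows the distribution.

We now choose the parameters in two ways.

**Corollary 5.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for every sufficiently large $k$ and infinitely many $n$, the conclusions of Theorem 5.1 hold with*

$$D\ge k^{1-\varepsilon}\qquad\text{and}\qquad G\ge k^{c\log k/\log\log k}.$$

**Proof:** Take $\eta=\min(\varepsilon/5,1/4)$ and $r=1$. Let $Q$ be the largest power of 2 with $Q^{1+\eta}\le k$, and let

$$a=\Big\lfloor\frac{\eta\log Q}{12\log\log Q}\Big\rfloor .$$

Then $t\le(\log Q)^3$, so $T^4\le Q^\eta$ and $k_0=2TQ\le k$. Since $Q\ge k^{1/(1+\eta)}/2$ and $(1-3\eta)/(1+\eta)\ge1-4\eta$, we have $D\ge k^{1-5\eta}$ for large $k$. Also $G=Q^{\eta a}/5$ has the stated size. Each value of $b$ gives a different $n$. □

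In this corollary $\log n$ is exponential in a power of $k$. It addresses bounds of the form $\mathrm{poly}(k)\log n$, but says nothing about higher powers of $\log n$. These are covered by the next one.

**Corollary 5.2.** *For every positive integer $K$ there is $c>0$ such that, for infinitely many $k$ and some $n$ with $\log n\le k$, the conclusions of Theorem 5.1 hold with*

$$D\ge2^{(\log k)^c}\qquad\text{and}\qquad G\ge(k\log n)^K .$$

**Proof:** Take $\eta=1/4$, $a=24(K+1)$, $b=1$ and $r=T$, and let $Q$ run through large powers of 2. The parameters are admissible since $T=O((\log Q)^a)$. Put $k=Q^{3T}\ge k_0$. Then $\log n\le V\le Q^T\le k$, and

$$G=k^{a/12}/5\ge k^{2K}\ge(k\log n)^K.$$

Finally $D=\lfloor Q^{1/4}/40\rfloor$ and $\log k=O((\log Q)^{a+1})$, so any positive $c<1/(a+1)$ will do. □

Valiant (1999) asked, as an empirical matter, how far sequential structures can be replaced by flat ones. In the worst case we can show that no recoding of moderate size achieves this.

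**Corollary 5.3.** *With the parameters of Theorem 5.1, let $\mathcal R$ and $\Phi$ be any sets of Boolean functions on $\{0,1\}^n$, with $1\in\Phi$ and $|\mathcal R||\Phi|+1\le n^D/G$. Then some list of length $k$ has the following property. If it equals a projective disjunction of $s$ terms, with projections in $\mathcal R$ and with each $c_i$ a threshold function over $\Phi$ whose integer weights have total magnitude at most $W\ge1$, then $7sW\ge\sqrt{G/2}$.*

**Proof:** By (11), some list in the family of Theorem 5.1(iii) has correlation at most $\sqrt{2/G}$ in absolute value with the constant 1 and with every product of a member of $\mathcal R$ and a member of $\Phi$. Suppose that it equals $\bigvee_i\rho_ic_i$, where $c_i=1$ exactly when the integer combination $f_i$ of members of $\Phi$ is positive.

By the projective condition, the function $2\sum_i\rho_i(2f_i-1)-1$ is at least 1 on positive examples and at most $-1$ on negative ones. Its correlation with the list is therefore at least 1. But it is a combination of the functions above, with coefficients of total magnitude at most $2s(2W+1)+1\le7sW$. □

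## 6. Arbitrary learning algorithms

The labels used in Section 5 are linear in the message. As with other lower bounds based on parities, an algorithm that knew the construction could recognize them by Gaussian elimination. Theorem 4.1, however, allows any function $g$. A natural nonlinear choice is rounding, as in Banerjee, Peikert and Rosen (2012).

Take $\eta=1/4$ and $r=1$, and let $g(v)=1$ exactly when $v\in\{0,\dots,\lceil p/2\rceil-1\}$. Fix $a,p,Q$ and let $b$, and hence $V$, tend to infinity. In the *rounding problem* one is given $m=\lfloor VQ^{a/40}\rfloor$ independent instances $z_i$ and bits $y_i$. The task is to distinguish two cases:

- $y_i=g(\Lambda_{z_i}(\sigma))$ for a single uniformly random message $\sigma$;
- $y_i=g(v_i)$ for independent, uniformly random $v_i\in\mathbb F_p$.

Exhaustive search takes time about $p^V$.

**Theorem 6.1.** *Suppose that decision lists of length $k$ can be learned online, in polynomial time per example, with mistake bound $\mathrm{poly}(k)\log n$. Then there is $a_0$ such that, for every $a\ge a_0$, every prime $p$ and every sufficiently large power $Q$ of $p$, the rounding problem can be solved in time $2^{V/Q^{1/4}}$ with error probability tending to zero as $b\to\infty$.*

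**Proof:** Choose $c$ so that, for $2\le k\le n$, the learner takes time at most $n^c$ per example and makes at most $k^c\log n$ mistakes. Let $a_0=80c+40$. For large $Q$ the parameters are admissible, $k_0\le Q^2$ and $\log n\le V$. Hence the mistake bound for lists of length $k_0$ is at most $VQ^{2c}<m/4$.

Construct the examples of Theorem 4.1(ii). Since $r=1$, the keys at a slot are all the restrictions to one slice and can be enumerated directly. The construction takes time polynomial in $n$ and $m$, and fails with probability at most $2^{-4w}$. Run the learner through the labelled examples. Answer that the first case holds if it stays within its time bound and makes fewer than $m/4$ mistakes.

In the first case the labels are consistent with $L_{\sigma,y}$, so the answer is correct. In the second case each label is independent of the examples and of the earlier labels, and takes each value with probability at least $1/3$. By Azuma's inequality, fewer than $m/4$ mistakes then occur with probability $e^{-\Omega(m)}$.

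The total time is $\mathrm{poly}(m)\,n^{c+O(1)}$, and $\log n=O(V(\log p)/\sqrt Q)$. This is below $2^{V/Q^{1/4}}$ when $Q$, and then $b$, are large. □

Thus decision lists are not attribute-efficiently learnable, provided that for arbitrarily large $a$ there is a prime $p$ for which, for infinitely many $Q$, the rounding problem has no such algorithm. This hypothesis is new, and we do not know how to derive it from learning with errors or from any other standard assumption. It calls for caution. The prime must be large relative to $a$ to resist linearization attacks. Moreover, Błasiok, Lou, Rosen and Sudan (2026) and Hair and Sahai (2026) have constructed structured codes that have strong local pseudorandomness and can still be decoded efficiently. Nothing in Sections 3 to 5 depends on the hypothesis.

## 7. Conclusion

The order of the rules in a decision list carries information. We have shown that it carries enough for a short list, each of whose rules knows a small part of a long message, to compute a code of very small bias. As a result, sum-of-squares proofs, low-degree tests and statistical queries all fail to meet the bounds that attribute-efficient learning calls for, even when they are allowed nearly the time of exhaustive search. This supports Valiant's suggestion that sequential structures differ in kind from projective ones.

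Two questions remain. The first is whether hardness for all polynomial time algorithms follows from a standard assumption. The second is the true size of the gap. Our lower bounds are quasi-polynomial in $k$, and it would be interesting to know whether an efficient algorithm can come close to them.
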